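\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,framed,xcolor,hyperref}
\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal N}\newcommand{\cQ}{\mathcal Q}\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}\newcommand{\cX}{\mathcal X}\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cR}{\mathcal R}\newcommand{\Hil}{\mathcal H}
\newcommand{\scM}{\mathscr M}\newcommand{\scC}{\mathscr C}\newcommand{\K}{\mathsf K}
\newcommand{\sD}{\widetilde D}\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\id}{\mathrm{id}}\newcommand{\cb}{\mathrm{cb}}\newcommand{\reg}{\mathrm{cb,reg}}
\newcommand{\lecp}{\leq_{\mathrm{cp}}}\newcommand{\dlog}{\mathrm d\!\log}
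\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{A quadratic law for regularization near idempotent quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Bergh showed that the Stein exponent of two faithful idempotent channels with nested images needs no regularization. We determine how fast this property is lost when the alternative hypothesis $\cQ$ stops being idempotent. Let $\Delta(\cQ)$ be the largest gap between the regularized and the single-letter channel relative entropy, over all null channels for which these are finite. If $\cQ$ lies within a factor $1\pm\epsilon$ of a faithful idempotent channel in the completely positive order, with $\epsilon<1$, then $\Delta(\cQ)\leq2\epsilon^2/(1-\epsilon)$ in every dimension. The square is optimal, and not just in the worst case: whenever the Kraus operators of $\cQ$ span a unital $*$-algebra, $\Delta(\cQ)$ is bounded above and below by constant multiples of $\|\cQ^2-\cQ\|_\diamond^2$. The constants depend only on the dimension and the smallest nonzero Choi eigenvalue. In the same class, a sandwiched R\'enyi divergence of finite order $\alpha\geq1$ is single-letter for every null channel exactly when $\cQ$ is idempotent. For a GNS-symmetric channel whose largest non-peripheral eigenvalue has modulus $\mu>0$, the gap of the $2k$-th iterate is of exact order $\mu^{4k}$ as $k\to\infty$. An explicit pair of GNS-symmetric qubit channels attains this order.
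\end{abstract}

\tableofcontents

\section{Introduction}

The optimal type-II error exponent for distinguishing a null channel $\cN$ from an alternative $\cQ$ is the regularized divergence $D^{\reg}(\cN\|\cQ)$, for parallel and adaptive strategies alike \cite{WW,FFRS}. This is now known to hold at every fixed type-I error \cite{GJL,SS,WY}. Repeating the best single-use input achieves only $D^{\cb}(\cN\|\cQ)$. The two quantities agree for classical--quantum pairs \cite{WBHK} and whenever $\cQ$ is a replacer \cite{CMW}. They can differ, as a numerical example with generalized amplitude damping channels shows \cite{FFRS}. When they differ, no finite block length attains the regularized value \cite{XF}.

Singh and Bergh \cite{SB} found a new family without regularization. Call an idempotent channel \emph{faithful} if it has a full-rank invariant state. For faithful idempotent $\cP,\cQ$ with $\operatorname{im}\cQ^*\subseteq\operatorname{im}\cP^*$, they proved that the stabilized sandwiched R\'enyi divergences of order $\alpha\geq1$ are additive. They also treated even iterates of GNS-symmetric channels with a common invariant state and nested peripheral algebras. There they determine the Stein exponent up to an error that is linear in the distance of the iterates from their idempotent limits.

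We ask how far these results can be pushed. Write $\K(\cQ)$ for the linear span of the Kraus operators of $\cQ$, and define the \emph{regularization gap}
\begin{equation}\label{eq:gap}
\Delta_\alpha(\cQ):=\sup_{\cN:\ \K(\cN)\subseteq\K(\cQ)}\Big[\sD^{\reg}_\alpha(\cN\|\cQ)-\sD^{\cb}_\alpha(\cN\|\cQ)\Big],\qquad\Delta:=\Delta_1 .
\end{equation}
Here $\cN$ ranges over channels and $\sD_1=D$. For every other $\cN$ both divergences are infinite.

\subsection*{Summary of main results}

Our first result needs no idempotence of the null channel, and only approximate idempotence of the alternative.

\begin{shaded}
\begin{theorem*}[see Theorem~\ref{thm:upper}]
If $(1-\epsilon)\cE\lecp\cQ\lecp(1+\epsilon)\cE$ for a faithful idempotent channel $\cE$ and some $0\leq\epsilon<1$, then
\[
\Delta(\cQ)\leq\frac{2\epsilon^2}{1-\epsilon}.
\]
\end{theorem*}
\end{shaded}

The divergences themselves can change at first order in $\epsilon$, so the theorem says that their first-order changes cancel. Our main result is a matching lower bound for each individual alternative. It applies when $\K(\cQ)$ is a unital $*$-algebra, as it is for every $\cQ$ in the theorem above.

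\begin{shaded}
\begin{theorem*}[see Theorem~\ref{thm:law} and Corollary~\ref{cor:iff}]
Let $\K(\cQ)$ be a unital $*$-algebra. There are constants $c,C>0$, depending only on the dimension and on a lower bound for the nonzero Choi eigenvalues of $\cQ$, such that
\[
c\,\|\cQ^2-\cQ\|_\diamond^2\ \leq\ \Delta(\cQ)\ \leq\ C\,\|\cQ^2-\cQ\|_\diamond^2 .
\]
Moreover, for each $\alpha\in[1,\infty)$, $\Delta_\alpha(\cQ)=0$ if and only if $\cQ$ is idempotent.
\end{theorem*}
\end{shaded}

For the even iterates of a GNS-symmetric channel, this gives the exact order of the gap (Corollary~\ref{cor:GNS}). Theorem~\ref{thm:example} gives a qubit pair satisfying all hypotheses of \cite[Theorem 4.2]{SB} whose gap has this order. The same pair shows that the convergence rate in that theorem cannot be improved. We prove the quadratic estimates only for $\alpha=1$. For $\alpha>1$ our statements are qualitative.

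The exact chain rule of Section~\ref{sec:exact} adapts the arguments for replacers in \cite{CMW} and for conditional R\'enyi entropies in \cite{MDSFT}. The upper bound uses the interpolation method developed for recoverability \cite{JRSWW,SBT,FHSW}. The lower bound combines the chain rules of \cite{FFRS,FF} with a perturbation controlled by one auxiliary qubit. It is related in spirit to the constant-factor advantage of entangled probes in noisy phase estimation \cite{Huelga,ZJ}.

\subsection*{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and recalls the facts we use.
\item Section~\ref{sec:main} proves the upper and lower bounds.
\item Section~\ref{sec:app} applies them to Markovian dynamics.
\item The appendices contain the qubit computation and three analytic lemmas.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite-dimensional and logarithms are natural. Channels map $\mathcal L(\Hil)$ to itself, and we suppress identities on a reference system $R$. We write $\psi=\ket\psi\bra\psi$ and $\Ad_a(Y)=aYa^\dagger$. The relation $\cZ\lecp\cZ'$ means that $\cZ'-\cZ$ is completely positive. Powers and logarithms of positive operators are taken on the support.

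Throughout, $\alpha\in[1,\infty)$, $\theta:=1-1/\alpha$, and for real $t$
\begin{equation}
z:=\frac{1+it}2,\qquad\beta_\theta(t):=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)},\qquad\beta_0(t):=\frac{\pi}{2(\cosh\pi t+1)} .
\end{equation}
Each $\beta_\theta$ is a probability density. Integrals involving $\beta_\theta$ are over $t\in\mathbb R$.

\subsection{Divergences and Chain Rules}

For states with $\operatorname{supp}\nu\subseteq\operatorname{supp}\sigma$, let $\sD_1(\nu\|\sigma)=D(\nu\|\sigma)=\Tr\nu(\log\nu-\log\sigma)$, and for $\alpha>1$ let
\[
\sD_\alpha(\nu\|\sigma)=\frac1{\alpha-1}\log\Tr\big(\sigma^{-\theta/2}\nu\sigma^{-\theta/2}\big)^\alpha .
\]
Otherwise the divergence is $+\infty$. For channels,
\[
\sD^{\cb}_\alpha(\cN\|\cQ)=\sup_{\rho_{R\Hil}}\sD_\alpha(\cN(\rho)\|\cQ(\rho)),\qquad
\sD^{\reg}_\alpha(\cN\|\cQ)=\lim_{n\to\infty}\tfrac1n\sD^{\cb}_\alpha(\cN^{\otimes n}\|\cQ^{\otimes n}).
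\]
The support of the Choi matrix of $\cQ$ is the vectorization of $\K(\cQ)$. Hence these divergences are finite iff $\K(\cN)\subseteq\K(\cQ)$, iff $\cN\lecp c\cQ$ for some $c$. They are then at most $\log c$.

In the finite case the supremum is attained by a pure state with $R\cong\Hil$. Data processing gives the reduction to such states. For continuity, write $\cN=\sum_{j,k}T_{jk}K_j(\cdot)K_k^\dagger$ with $T\geq0$, in terms of Kraus operators $K_j$ of $\cQ$, and put $G_{jk}=\bra\psi K_j^\dagger K_k\ket\psi$. The output pair is isometric to $(G^{1/2}TG^{1/2},G)$. Its divergence is therefore $-S(T^{1/2}GT^{1/2})-\Tr[TG\log G]$ for $\alpha=1$, where $S$ is the von Neumann entropy, and $\frac1{\alpha-1}\log\Tr(T^{1/2}G^{1/\alpha}T^{1/2})^\alpha$ for $\alpha>1$. Both are continuous in $\psi$.

We use the following chain rule, proved in \cite[Corollary 3.7]{FFRS} for $\alpha=1$ and in \cite[Corollary 5.2]{FF} for $\alpha>1$. For all channels $\cN,\cQ$ and all states $\rho,\sigma$ on $R\otimes\Hil$,
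\begin{equation}\label{eq:chain}
\sD_\alpha(\cN(\rho)\|\cQ(\sigma))\leq\sD_\alpha(\rho\|\sigma)+\sD^{\reg}_\alpha(\cN\|\cQ).
\end{equation}
In the other direction, a single-letter chain rule bounds the gap.

\begin{lemma}\label{lem:iterate}
Let $1\in\K(\cQ)$ and $c\geq0$. Suppose that for every channel $\cN$ with $\K(\cN)\subseteq\K(\cQ)$, every $R$, and all positive definite states $\rho,\sigma$ on $R\otimes\Hil$,
\[
\sD_\alpha(\cN(\rho)\|\cQ(\sigma))\leq\sD_\alpha(\rho\|\sigma)+\sD^{\cb}_\alpha(\cN\|\cQ)+c .
\]
Then $\Delta_\alpha(\cQ)\leq c$.
\end{lemma}
\begin{proof}
Let $\cN_p=(1-p)\cN+p\cQ$ with $0<p<1$. Both $\cQ$ and $\cN_p$ dominate a positive multiple of $\id$, so they preserve positive definiteness. Also $\sD^{\cb}_\alpha(\cN_p\|\cQ)\leq\sD^{\cb}_\alpha(\cN\|\cQ)$ by quasi-convexity. Apply the hypothesis to one tensor factor at a time, with the other factors as part of the reference. For $\rho>0$ this gives
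\[
\sD_\alpha(\cN_p^{\otimes n}(\rho)\|\cQ^{\otimes n}(\rho))\leq n\big(\sD^{\cb}_\alpha(\cN\|\cQ)+c\big).
\]
Lower semicontinuity extends this to $p=0$ and to all $\rho$.
\end{proof}

\subsection{Idempotent Channels and Kraus Algebras}

Let $\scM\subseteq\mathcal L(\Hil)$ be a unital $*$-algebra, with $\Hil=\bigoplus_lA_l\otimes B_l$ and $\scM=\bigoplus_l1_{A_l}\otimes\mathcal L(B_l)$. Let $\scC=\mathcal L(R)\otimes\scM'$, where $\scM'$ is the commutant. The blockwise partial trace
\[
\Pi(Y):=\bigoplus_l\Tr_{B_l}(Y_{ll})\otimes1_{B_l}\in\scC
\]
is self-adjoint for the Hilbert--Schmidt inner product. The faithful idempotent channels are exactly the maps
\begin{equation}\label{eq:E}
\cE(Y)=\Pi(Y)\,w,\qquad w=\bigoplus_l1_{A_l}\otimes\omega_l ,
\end{equation}
for some $\scM$ and some full-rank states $\omega_l$; see \cite[Section 3]{SB}. We have $\K(\cE)=\scM$ and $\operatorname{im}\cE^*=\scM'$. So the image inclusion of \cite{SB} is the condition $\K(\cP)\subseteq\K(\cQ)$.

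Let $\mathscr V$ be the real span of the maps $\Ad_a$, $a\in\scM$. It contains $\Pi$, $\cE$ and every channel with Kraus operators in $\scM$. Since $\scC$ commutes with $\scM$, every $\cZ\in\mathscr V$ and every channel $\cN\in\mathscr V$ satisfy, for $c,c'\in\scC$,
\begin{equation}\label{eq:module}
\cZ(cYc')=c\,\cZ(Y)\,c',\qquad\Tr[c\,\cN(Y)]=\Tr[cY],\qquad\Pi\circ\cN=\Pi,\qquad\cE\circ\cN=\cE .
\end{equation}

Now let $\cQ$ be any channel with $\K(\cQ)=\scM$. Let $\kappa(\cQ)\geq1$ be the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
\pm\cZ\lecp\kappa\,\|\cZ\|_\diamond\,\cQ\qquad\text{for all }\cZ\in\mathscr V .
\end{equation}
The unnormalized Choi matrix of $\cZ$ has norm at most $\dim\Hil\cdot\|\cZ\|_\diamond$. Hence $\kappa(\cQ)\leq\dim\Hil/\lambda$, where $\lambda$ is the smallest nonzero eigenvalue of the Choi matrix of $\cQ$. Replacing $\cQ$ by $\cQ\circ\Ad_u$, with $u\in\scM$ unitary, changes neither $\kappa(\cQ)$ nor $\Delta_\alpha(\cQ)$.

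\begin{lemma}\label{lem:average}
Let $\K(\cQ)=\scM$ and $\kappa\geq\kappa(\cQ)$. Put $\cE=\int\cQ\circ\Ad_u\,du$, the Haar average over the unitary group of $\scM$, and $\eta=\|\cQ-\cE\|_\diamond$. Then $\cE$ has the form \eqref{eq:E}, and
\[
\tfrac12\|\cQ^2-\cQ\|_\diamond\leq\eta\leq2\kappa\|\cQ^2-\cQ\|_\diamond,\qquad\pm(\cQ-\cE)\lecp\kappa^2\eta\,\cE .
\]
\end{lemma}
\begin{proof}
The channel $\cT=\int\Ad_u\,du$ has the form \eqref{eq:E} with maximally mixed $\omega_l$. Call its weight $w_0$. By \eqref{eq:module}, $\cE(Y)=\Pi(Y)\cQ(w_0)$. The operator $\cQ(w_0)\in\scM$ is positive definite and $\Pi(\cQ(w_0))=1$, so $\cE$ has the form \eqref{eq:E}.

Let $\cX=\cQ-\cE=\cQ\circ(\id-\cT)$. Since $\cE\circ\cQ=\cE$, we have $\cQ^2-\cQ=\cX\circ(\cQ-\id)$, which gives the first inequality. Next, $\cT\circ\cX=0$, and $\cQ-\cT/\kappa$ is completely positive with diamond norm $1-1/\kappa$. Thus $\|\cQ\circ\cX\|_\diamond\leq(1-1/\kappa)\eta$. The identity $\cX-\cQ\circ\cX=(\cQ-\cQ^2)\circ(\id-\cT)$ now gives the second inequality.

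Finally, $\id\lecp\kappa\,\cQ\circ\Ad_u$ for each $u$, so $\id\lecp\kappa\cE$. Composing with $\cQ$ gives $\cQ\lecp\kappa\cE$. Therefore $\pm\cX\lecp\kappa\eta\cQ\lecp\kappa^2\eta\cE$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Arbitrary vs Idempotent: No Gap}\label{sec:exact}

We first remove the idempotence of the null channel from the additivity theorem of \cite{SB}.

\begin{theorem}\label{thm:exact}
If $\cE$ is a faithful idempotent channel, then $\Delta_\alpha(\cE)=0$ for every $\alpha\in[1,\infty)$.
\end{theorem}
\begin{proof}
The case $\alpha=1$ is Theorem~\ref{thm:upper} below with $\epsilon=0$. Let $\alpha>1$, let $\cN\in\mathscr V$ be a channel, and let $\rho,\sigma>0$ be states. Put $r=\Pi(\rho)$, $s=\Pi(\sigma)$, $y=s^{-\theta/2}rs^{-\theta/2}$, and
\[
c_0=\Tr[y^\alpha w]=e^{(\alpha-1)\sD_\alpha(\cE(\rho)\|\cE(\sigma))},\qquad b=c_0^{-1/2}y^{(\alpha-1)/2}s^{-\theta/2}\in\scC .
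\]
The operator $\rho'=b\rho b^\dagger$ has $\Pi(\rho')=y^\alpha/c_0$, so it is a state, and $\Pi(\rho')^{-\theta/2}b=c_0^{-1/(2\alpha)}s^{-\theta/2}$. By \eqref{eq:module},
\[
\cE(\rho')^{-\theta/2}\,\cN(\rho')\,\cE(\rho')^{-\theta/2}=c_0^{-1/\alpha}\,\cE(\sigma)^{-\theta/2}\,\cN(\rho)\,\cE(\sigma)^{-\theta/2}.
\]
Hence $\sD_\alpha(\cN(\rho)\|\cE(\sigma))=\sD_\alpha(\cE(\rho)\|\cE(\sigma))+\sD_\alpha(\cN(\rho')\|\cE(\rho'))$. Data processing and Lemma~\ref{lem:iterate} finish the proof.
\end{proof}

\subsection{Arbitrary vs Nearly Idempotent: The Upper Bound}

When $\cE$ is perturbed, the chain rule acquires an error of order $\epsilon$. We show that this error is multiplied by the square root of the relative entropy lost under $\cE$, so that this loss absorbs it.

\begin{theorem}\label{thm:upper}
Let $\cE$ be a faithful idempotent channel and let $\cQ$ be a channel with $(1-\epsilon)\cE\lecp\cQ\lecp(1+\epsilon)\cE$, where $0\leq\epsilon<1$. For every channel $\cN$ with $\K(\cN)\subseteq\K(\cQ)$ and all positive definite states $\rho,\sigma$ on $R\otimes\Hil$,
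\begin{equation}\label{eq:approxchain}
D(\cN(\rho)\|\cQ(\sigma))\leq D(\rho\|\sigma)+D(\cN(\rho)\|\cQ(\rho))+\frac{2\epsilon^2}{1-\epsilon}.
\end{equation}
Consequently, $\Delta(\cQ)\leq2\epsilon^2/(1-\epsilon)$.
\end{theorem}
\begin{proof}
Note that $\K(\cQ)=\K(\cE)=\scM$. Put $\cX=\cQ-\cE$, $\nu=\cN(\rho)$, $r=\Pi(\rho)=\Pi(\nu)$ and $s=\Pi(\sigma)$. Define
\[
\delta:=D(\rho\|\sigma)-\Tr\rho(\log r-\log s),\qquad\phi(\tau):=\Tr\big[\nu\,\dlog_{\cE(\tau)}(\cX(\tau))\big],
\]
where $\dlog_A$ is the derivative of the logarithm at $A$. By \eqref{eq:module},
\[
\Tr\nu\big(\log\cE(\rho)-\log\cE(\sigma)\big)=\Tr\nu(\log r-\log s)=D(\rho\|\sigma)-\delta .
\]
Since $\pm\cX(\tau)\leq\epsilon\,\cE(\tau)$ for all states $\tau$, Lemma~\ref{lem:log} applies to $\log\cQ(\rho)$ and $\log\cQ(\sigma)$. It gives
\begin{align}
D(\nu\|\cQ(\sigma))-D(\nu\|\cQ(\rho))&=\Tr\nu\big(\log\cQ(\rho)-\log\cQ(\sigma)\big)\notag\\
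&\leq D(\rho\|\sigma)-\delta+\phi(\rho)-\phi(\sigma)+\frac{\epsilon^2}{1-\epsilon}.\label{eq:expand}
\end{align}

To compare $\phi(\rho)$ with $\phi(\sigma)$, consider for each $t$ the Hermitian form
\[
B_t(a,b):=\Tr\big[\nu\,w^{-\bar z}\cX(a^\dagger b)\,w^{-z}\big],\qquad a,b\in\mathcal L(R\otimes\Hil).
\]
Put $a_\rho=\rho^zr^{-z}$ and $a_\sigma=\sigma^zs^{-z}$. Then $a_\sigma^\dagger a_\sigma=s^{-\bar z}\sigma s^{-z}$. By \eqref{eq:dlog} and \eqref{eq:module}, $\phi(\sigma)=\int\beta_0B_t(a_\sigma,a_\sigma)\,dt$, and the same holds for $\rho$. The bound on $\cX$ gives
\[
|B_t(a,a)|\leq\epsilon\Tr\big[\nu\,\Pi(a^\dagger a)\big]=\epsilon\Tr[r\,a^\dagger a]=\epsilon\,\|ar^z\|_2^2 .
\]
As the form is Hermitian, it follows that $|B_t(a,b)|\leq\epsilon\|ar^z\|_2\|br^z\|_2$. Both $a_\rho r^z=\rho^z$ and $a_\sigma r^z$ are unit vectors, the latter because
\[
\|a_\sigma r^z\|_2^2=\Tr\big[\rho\,\Pi(s^{-\bar z}\sigma s^{-z})\big]=\Tr\rho=1 .
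\]
Therefore
\[
B_t(a_\rho,a_\rho)-B_t(a_\sigma,a_\sigma)=\Re B_t(a_\rho-a_\sigma,a_\rho+a_\sigma)\leq2\epsilon\,\|\rho^z-\sigma^zs^{-z}r^z\|_2 .
\]

The square of the last norm is $2-2\Re\Theta(z)$, where $\Theta(\zeta)=\Tr[\rho^{1-\zeta}\sigma^\zeta s^{-\zeta}r^\zeta]$. We have $\Theta(0)=1$ and $\Theta'(0)=-\delta$, and $|\Theta|\leq1$ on the imaginary axis. Lemma~\ref{lem:strip} gives
\[
\int\beta_0\,\|\rho^z-\sigma^zs^{-z}r^z\|_2^2\,dt\leq\delta .
\]
Hence $\phi(\rho)-\phi(\sigma)\leq2\epsilon\sqrt\delta\leq\delta+\epsilon^2$. Inserting this in \eqref{eq:expand} proves \eqref{eq:approxchain}. The last claim follows from Lemma~\ref{lem:iterate}.
\end{proof}

\subsection{Creating a Gap with One Auxiliary Qubit}

An optimal single-use input is stationary when it is varied under both hypotheses together. We show that the gap can vanish only if the input is also stationary when it is rotated under one hypothesis alone. The tool is a qubit whose state depends on the hypothesis. It has little weight on $\ket1$ under the alternative, so a perturbation attached to $\ket1$ acts mainly on the null hypothesis.

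Suppose that $\K(\cN)=\K(\cQ)=\mathsf S$, and that $h=h^\dagger$ satisfies $\mathsf Sh\subseteq\mathsf S$. Let $\psi$ be a pure state attaining $\sD^{\cb}_\alpha(\cN\|\cQ)$. Subtract a scalar from $h$ so that $\bra\psi h\ket\psi=0$. The outputs $\nu=\cN(\psi)$ and $\sigma=\cQ(\psi)$ have the same support $\mathcal K=\mathsf S\ket\psi$. The outputs of $a\psi b^\dagger$, for polynomials $a,b$ in $h$, are supported in $\mathcal K$ as well. Let $L$ and $\gamma$ be the operators on $\mathcal K$ that Lemma~\ref{lem:derivative} associates with $(\nu,\sigma)$. For $\alpha=1$ they are $L=\log\nu-\log\sigma$ and $\gamma=\nu$. Define
\begin{equation}\label{eq:lg}
\ell:=\Tr[\cN(h\psi)L],\qquad g(t):=\Tr\big[\cQ(h\psi)\,\sigma^{-z}\gamma\,\sigma^{-\bar z}\big].
\end{equation}

For $0<q<1$ and $|\xi|=1$, introduce a qubit $F$ and the operators
\begin{gather*}
\nu_F=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\sigma_F=\frac1{1+q}\begin{pmatrix}1&0\\0&q\end{pmatrix},\\
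b_x=\Big(\ket0\bra0+\sqrt{1-x^2\bra\psi h^2\ket\psi}\,\ket1\bra1\Big)\otimes1+x\xi\,\ket0\bra1\otimes h ,
\end{gather*}
for small real $x$. Put
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\nu_x=\cN\big(b_x(\nu_F\otimes\psi)b_x^\dagger\big),\qquad\sigma_x=\cQ\big(b_x(\sigma_F\otimes\psi)b_x^\dagger\big),\\
\Gamma(x)=\sD_\alpha(\nu_x\|\sigma_x)-\sD_\alpha(\nu_F\|\sigma_F).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:qubit}
We have $\Gamma(0)=\sD^{\cb}_\alpha(\cN\|\cQ)$ and $\Gamma(x)\leq\sD^{\reg}_\alpha(\cN\|\cQ)$. Moreover,
\begin{equation}\label{eq:Gammaprime}
\Gamma'(0)=2m\,\Re\Big[\xi\Big(q^{\theta/2}\ell-\int\beta_\theta(t)\,q^{\bar z}g(t)\,dt\Big)\Big],
\end{equation}
where $m>0$ depends only on $\alpha$ and $q$, and $m=1/4$ for $\alpha=1$. In particular, $\ell\neq0$ implies $\sD^{\reg}_\alpha(\cN\|\cQ)>\sD^{\cb}_\alpha(\cN\|\cQ)$.
\end{lemma}
\begin{proof}
At $x=0$ both outputs are products, which gives $\Gamma(0)$. Since $h\ket\psi\perp\ket\psi$, the operator $b_x$ is isometric on $F\otimes\ket\psi$. So the two inputs have divergence $\sD_\alpha(\nu_F\|\sigma_F)$, and \eqref{eq:chain} gives the upper bound.

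For small $x$, both $\nu_x$ and $\sigma_x$ are positive definite on $F\otimes\mathcal K$. Their derivatives at $0$ are
\[
\dot\nu=\xi\,\ket0\bra1\nu_F\otimes\cN(h\psi)+\text{h.c.},\qquad\dot\sigma=\xi\,\ket0\bra1\sigma_F\otimes\cQ(h\psi)+\text{h.c.}
\]
We apply Lemma~\ref{lem:derivative} to the product pair. Let $L_F,\gamma_F$ belong to $(\nu_F,\sigma_F)$, and put $m=\bra1\gamma_F\ket0$. This is positive, because a positive power of a $2\times2$ positive definite matrix keeps the sign of the off-diagonal entry.

The operator $\gamma$ of the product pair is $\gamma_F\otimes\gamma$, and $\bra1\sigma_F^{\bar z}\gamma_F\sigma_F^{-\bar z}\ket0=q^{\bar z}m$. This gives the integral in \eqref{eq:Gammaprime}. For $\alpha>1$, the operator $L$ of the product pair is $\theta L_F\otimes L$, and $\theta\bra1\nu_FL_F\ket0=q^{\theta/2}m$. For $\alpha=1$ it is $L_F\otimes1+1\otimes L$, and the first summand does not contribute because $\Tr\cN(h\psi)=0$. In both cases we obtain the first term of \eqref{eq:Gammaprime}.

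Finally, $|q^{\bar z}|=q^{1/2}$ and $\theta<1$. If $\ell\neq0$, then $\Gamma'(0)>0$ for small $q$ and a suitable $\xi$.
\end{proof}

The next lemma produces pairs with $\ell\neq0$. It needs no information about the optimal input, which may be singular or non-unique.

\begin{lemma}\label{lem:rotate}
Let $\K(\cN)=\K(\cQ)=\mathsf S$, $h=h^\dagger$ and $\mathsf Sh\subseteq\mathsf S$. Put $\cQ_y=\cQ\circ\Ad_{e^{iyh}}$ and $f(y)=\sD^{\cb}_\alpha(\cN\|\cQ_y)$. There is $y\in(0,1)$ such that every optimal pure input for $(\cN,\cQ_y)$ satisfies $|\ell|\geq\frac12|f(1)-f(0)|$.
\end{lemma}
\begin{proof}
The Choi matrices of $\cQ_y$ form a smooth curve with constant support. Hence $\cQ_{y'}\lecp(1+C|y-y'|)\cQ_y$ on $[0,1]$ for some $C$, and $f$ is Lipschitz. So $f$ is differentiable at some $y\in(0,1)$ with $|f'(y)|\geq|f(1)-f(0)|$.

Let $\psi$ be optimal at this $y$, and define $\ell,g$ for the pair $(\cN,\cQ_y)$. Varying the input along the normalized curve $(1+x\xi h)\ket\psi$ cannot increase the divergence. By Lemma~\ref{lem:derivative}, $\Re[\xi(\ell-\int\beta_\theta g\,dt)]=0$ for all $\xi$, so $\ell=\int\beta_\theta g\,dt$.

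The smooth function $y'\mapsto\sD_\alpha(\cN(\psi)\|\cQ_{y'}(\psi))$ lies below $f$ and touches it at $y$. The two derivatives therefore agree there. Lemma~\ref{lem:derivative} gives $f'(y)=-2\Re\big[i\int\beta_\theta g\,dt\big]=2\Im\ell$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $\cQ$ be any channel. Suppose that $h=h^\dagger$ satisfies $\K(\cQ)h\subseteq\K(\cQ)$ and $\cQ\circ\Ad_{e^{ih}}\neq\cQ$. Then $\Delta_\alpha(\cQ)>0$ for every $\alpha\in[1,\infty)$.
\end{theorem}
\begin{proof}
Take $\cN=\cQ$ in Lemma~\ref{lem:rotate}, so that $f(0)=0<f(1)$. Lemma~\ref{lem:qubit} shows that the pair $(\cQ,\cQ_y)$ has a positive gap. By unitary invariance, so does $(\cQ_{-y},\cQ)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\K(\cQ)$ be a unital $*$-algebra and $\alpha\in[1,\infty)$. Then $\Delta_\alpha(\cQ)=0$ if and only if $\cQ$ is idempotent.
\end{corollary}
\begin{proof}
If $\cQ$ is idempotent, it equals the faithful channel $\cE$ of Lemma~\ref{lem:average}, and Theorem~\ref{thm:exact} applies. Otherwise $\cQ\neq\cE$, so $\cQ\circ\Ad_{e^{ih}}\neq\cQ$ for some Hermitian $h\in\K(\cQ)$. Then Theorem~\ref{thm:criterion} applies.
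\end{proof}

\subsection{The Quadratic Law}

\begin{theorem}\label{thm:law}
For every $\kappa\geq1$ there are $c,C>0$ with the following property. If $\K(\cQ)$ is a unital $*$-algebra and $\kappa(\cQ)\leq\kappa$, then
\[
c\,\|\cQ^2-\cQ\|_\diamond^2\leq\Delta(\cQ)\leq C\,\|\cQ^2-\cQ\|_\diamond^2 .
\]
\end{theorem}
\begin{proof}
Take $\cE$ and $\eta$ from Lemma~\ref{lem:average}. It suffices to compare $\Delta(\cQ)$ with $\eta^2$. In this proof $\alpha=1$, and all implied constants depend only on $\kappa$.

If $\kappa^2\eta\leq1/2$, Theorem~\ref{thm:upper} gives $\Delta(\cQ)\leq4\kappa^4\eta^2$. Otherwise $\Delta(\cQ)\leq\log\kappa\leq4\kappa^4\eta^2\log\kappa$. This proves the upper bound.

For the lower bound assume $\eta>0$. We construct a null channel for which $\Gamma'(0)$ is at least of order $\eta$ and $\Gamma''$ is bounded.

\smallskip\noindent\emph{Step 1: a null channel with $|\ell|\geq\eta/(8\kappa)$.}
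Since $\cE$ is an average of rotations of $\cQ$, there is a Hermitian $h\in\scM$ with $\|h\|_\infty\leq\pi$ and $\eta_1:=\|\cQ_1-\cQ\|_\diamond\geq\eta$. Here $\cQ_y$ is as in Lemma~\ref{lem:rotate}. Put
\[
p=\min\{1,2\kappa\eta_1\},\qquad\cN=\cQ+\frac{\cQ_1-\cQ}p .
\]
If $p<1$, then $\cQ/2\lecp\cN$ by \eqref{eq:kappa}. If $p=1$, then $\cN=\cQ_1$. In both cases $\cN$ is a channel in $\mathscr V$ with $\cQ/(2\kappa)\lecp\cN$.

We have $\cQ_1=(1-p)\cQ+p\cN$, so convexity gives $f(1)\leq(1-p)f(0)$. Pinsker's inequality gives $f(0)\geq\frac12(\eta_1/p)^2$. Hence
\[
f(0)-f(1)\geq\frac{\eta_1^2}{2p}\geq\frac\eta{4\kappa}.
\]
Take $y$ from Lemma~\ref{lem:rotate} and replace $\cQ$ by $\cQ_y$. This changes none of $\cE$, $\eta$, $\kappa(\cQ)$ and $\Delta(\cQ)$. After centering $h$ at an optimal input $\psi$, we have
\begin{equation}\label{eq:step1}
\frac{\cQ}{2\kappa^2}\lecp\cN\lecp\kappa\cQ,\qquad\|h\|_\infty\leq2\pi,\qquad|\ell|\geq\frac\eta{8\kappa}.
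\end{equation}

\smallskip\noindent\emph{Step 2: $\int\beta_0|g|\,dt=O(\eta)$.}
Let $\cX=\cQ-\cE$ and $A_t=\sigma^{-z}\nu\sigma^{-\bar z}$. Then $A_t\geq0$, $\Tr\sigma A_t=1$, and
\[
g(t)=\Tr[\cX(h\psi)A_t]+\Tr[\cE(h\psi)A_t].
\]
We use the polarization identity $h\psi=\frac14\sum_{j=0}^3i^j\Ad_{h+i^j}(\psi)$. Each map $\cX\circ\Ad_{h+i^j}$ lies in $\mathscr V$ and has diamond norm $O(\eta)$. By \eqref{eq:kappa}, the first term of $g(t)$ is $O(\eta)$.

For the second term put $s=\Pi(\psi)$ and $\tau=\cE(\psi)=sw$. Both have support $\mathcal K$. For $a\in\scM$ we have $\Pi(a\psi a^\dagger)\leq\|a\|_\infty^2s$, as one sees by pairing with positive elements of $\scC$. By polarization, the operator $c_t:=s^{-\bar z}\Pi(h\psi)s^{-z}\in\scC$ has norm $O(1)$ and satisfies $\cE(h\psi)=\tau^{\bar z}c_t\tau^z$. By \eqref{eq:module} and the self-adjointness of $\Pi$,
\[
\Tr[c_t\nu]=\Tr[c_t\psi]=\Tr\big[h\psi\,\Pi(s^{-z}\psi s^{-\bar z})\big]=\bra\psi h\ket\psi=0 .
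\]
With $V_t=\tau^z\sigma^{-z}\nu^{1/2}$ we therefore have $\Tr[\cE(h\psi)A_t]=\Tr[c_t(V_tV_t^\dagger-\nu)]$. Since $\nu\leq\kappa\sigma$,
\[
\|V_t-\nu^{1/2}\|_2=\|(\tau^z-\sigma^z)\sigma^{-z}\nu^{1/2}\|_2\leq\sqrt\kappa\,\|\tau^z-\sigma^z\|_2\leq2\sqrt\kappa .
\]
So the second term of $g(t)$ is $O(\|\tau^z-\sigma^z\|_2)$. Apply Lemma~\ref{lem:strip} to $\Theta(\zeta)=\Tr[\sigma^{1-\zeta}\tau^\zeta]$. Together with the bound $\pm(\sigma-\tau)\leq\kappa^2\eta\,\tau$ from Lemma~\ref{lem:average}, it gives
\[
\int\beta_0\,\|\tau^z-\sigma^z\|_2^2\,dt\leq D(\sigma\|\tau)\leq\Tr\big[(\sigma-\tau)\tau^{-1}(\sigma-\tau)\big]\leq\kappa^4\eta^2 .
\]
This proves the claim of Step 2.

We can now fix $q$, depending only on $\kappa$, such that $\sqrt q\int\beta_0|g|\,dt\leq\eta/(16\kappa)$. By \eqref{eq:Gammaprime} and \eqref{eq:step1}, a suitable $\xi$ gives
\begin{equation}\label{eq:slope}
\Gamma'(0)\geq\frac\eta{32\kappa}.
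\end{equation}

\smallskip\noindent\emph{Step 3: $|\Gamma''|=O(1)$ near $0$.}
Let $|x|\leq1/(4\pi)$. The first two derivatives of the inputs in \eqref{eq:Gamma} are Hermitian operators of the form $\sum_{j,k=0}^1Y_{jk}\otimes h^j\psi h^k$, with $Y_{jk}\in\mathcal L(F)$ of norm $O(1)$. They therefore lie between $\pm O(1)\,1_F\otimes(\psi+h\psi h)$. By \eqref{eq:kappa}, the first two derivatives of $\nu_x$ and $\sigma_x$ lie between $\pm O(1)\,1_F\otimes\sigma$.

By \eqref{eq:step1} and the choice of $q$, both $\nu_0$ and $\sigma_0$ are bounded above and below by positive constant multiples of $1_F\otimes\sigma$. The same then holds for $\nu_x$ and $\sigma_x$ when $|x|\leq x_0$, for some $x_0>0$ depending only on $\kappa$. Writing primes for derivatives in $x$,
\[
\Gamma''=\Tr\big[\nu_x''(\log\nu_x-\log\sigma_x)\big]+\Tr\big[\nu_x'(\log\nu_x)'\big]-2\Tr\big[\nu_x'(\log\sigma_x)'\big]-\Tr\big[\nu_x(\log\sigma_x)''\big].
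\]
The operators $\nu_x,\nu_x',\nu_x''$ have trace norm $O(1)$. The operator $\log\nu_x-\log\sigma_x$ has norm $O(1)$ by operator monotonicity. The derivatives of the logarithms have norm $O(1)$ by Lemma~\ref{lem:log}. Hence $|\Gamma''(x)|=O(1)$ for $|x|\leq x_0$.

\smallskip
By Lemma~\ref{lem:qubit} and \eqref{eq:slope}, for $0\leq x\leq x_0$,
\[
\Delta(\cQ)\geq\Gamma(x)-\Gamma(0)\geq\frac{x\eta}{32\kappa}-O(x^2).
\]
Since $\eta\leq2$, we may take $x$ to be a small constant multiple of $\eta$. This gives $\Delta(\cQ)\geq c'\eta^2$ with $c'>0$ depending only on $\kappa$.
\end{proof}

\begin{remark}
The hypothesis on $\K(\cQ)$ cannot simply be dropped. If $\cQ$ is an extreme point of the set of channels, such as an amplitude damping channel, then $\cN=\cQ$ is the only channel in \eqref{eq:gap}. So $\Delta_\alpha(\cQ)=0$ whether or not $\cQ$ is idempotent.

The constant $C$ must depend on $\kappa$. With the Pauli matrix $\mathsf Z$, let $\cQ=(1-p)\id+p\Ad_{\mathsf Z}$ and $\cN=\Ad_{\exp(i\pi\mathsf Z/6)}$. The symmetry argument of Appendix~\ref{app:example}, with the antiunitary symmetry exchanging $\ket0$ and $\ket1$, shows that $\ket+$ is an optimal input. Thus $D^{\cb}(\cN\|\cQ)=\frac14\log\frac1p+O(1)$ as $p\to0$. Two uses on $(\ket{00}+\ket{11})/\sqrt2$ give $\frac34\log\frac1p+O(1)$. Hence $\Delta(\cQ)\geq\frac18\log\frac1p-O(1)$, although $\|\cQ^2-\cQ\|_\diamond\to0$. In particular, closeness in diamond norm cannot replace the hypothesis of Theorem~\ref{thm:upper}.
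\end{remark}

\section{Application}\label{sec:app}

\subsection{GNS-symmetric channels}

Let $\Psi$ be GNS-symmetric with respect to a full-rank state $\tau$, meaning that $\Tr[\Psi^*(X)Y\tau]=\Tr[X\Psi^*(Y)\tau]$ for all $X,Y$. Its peripheral projection $\cP_\Psi$ is a faithful idempotent channel. Let $\mu_\Psi<1$ be the largest modulus of a non-peripheral eigenvalue, and let $C_\Psi=\exp D^{\cb}(\id\|\cP_\Psi)\geq1$. We use the mixing estimate of \cite[Lemma 5.1]{BCG}, in the form stated in the proof of \cite[Theorem 4.2]{SB}:
\begin{equation}\label{eq:mixing}
(1-\epsilon_k)\cP_\Psi\lecp\Psi^{2k}\lecp(1+\epsilon_k)\cP_\Psi\qquad\text{whenever }\epsilon_k:=C_\Psi\mu_\Psi^{2k}<1 .
\end{equation}

\begin{corollary}\label{cor:GNS}
There is $c>0$, depending only on $\cP_\Psi$, such that for all $k\geq1$ with $\epsilon_k\leq1/2$,
\[
c\,\mu_\Psi^{4k}\leq\Delta(\Psi^{2k})\leq4C_\Psi^2\,\mu_\Psi^{4k}.
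\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. By \eqref{eq:mixing}, $\K(\Psi^{2k})=\K(\cP_\Psi)$ and $\kappa(\Psi^{2k})\leq2\kappa(\cP_\Psi)$. The spectrum of $\Psi$ is real, and a norm dominates the spectral radius, so
\[
\|\Psi^{4k}-\Psi^{2k}\|_\diamond\geq\mu_\Psi^{2k}(1-\mu_\Psi^{2k})\geq\tfrac12\mu_\Psi^{2k}.
\]
Theorem~\ref{thm:law} gives the lower bound.
\end{proof}

For pairs $(\Phi^{2k},\Psi^{2k})$ as in \cite[Theorem 4.2]{SB}, that theorem bounds the gap by $O(\mu_\Phi^{2k}+\mu_\Psi^{2k})$. Corollary~\ref{cor:GNS} removes the first term, squares the second, and allows any null channel of finite divergence. The order $\mu_\Psi^{4k}$ is already attained under the hypotheses of \cite{SB}, by an idempotent null channel.

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and $\mathsf H=(\mathsf X+\mathsf Z)/\sqrt2$. Let $\cR$ be the replacer onto the maximally mixed qubit state, and put
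\[
\cP=\tfrac12(\id+\Ad_{\mathsf H}),\qquad\Psi_\epsilon=(1-\epsilon)\cR+\tfrac\epsilon2(\id+\Ad_{\mathsf Z}).
\]

\begin{theorem}\label{thm:example}
There is an absolute constant $c>0$ such that, for $0<\epsilon\leq1/2$,
\begin{gather*}
D^{\cb}(\cP\|\Psi_\epsilon)=\log2-\tfrac12\operatorname{artanh}\epsilon-\tfrac12\log(1-\epsilon^2),\\
c\,\epsilon^2\leq D^{\reg}(\cP\|\Psi_\epsilon)-D^{\cb}(\cP\|\Psi_\epsilon)\leq4\epsilon^2 .
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:example}. For $0<\mu<1$, the channels $\Phi=\cP$ and $\Psi=\Psi_\mu$ are GNS-symmetric with respect to the maximally mixed state. Their peripheral projections $\cP$ and $\cR$ satisfy the image inclusion, with $D^{\cb}(\cP\|\cR)=\log2$. Since $\Psi^{2k}=\Psi_{\mu^{2k}}$, the Stein exponent of the iterates is
\[
\log2-\tfrac12\mu^{2k}+O(\mu^{4k}).
\]
So the convergence rate in \cite[Theorem 4.2]{SB} is sharp. For all large $k$ the exponent requires regularization, with a gap of exact order $\mu^{4k}$.

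\subsection{Continuous time}

\begin{corollary}
Let $\mathcal G(Y)=GY+YG^\dagger+\sum_jV_jYV_j^\dagger$ generate a semigroup of channels. Suppose that the unital algebra generated by the $V_j$ contains a non-scalar Hermitian operator $h$. Then $\Delta_\alpha(e^{T\mathcal G})>0$ for all $T>0$ and all $\alpha\in[1,\infty)$.
\end{corollary}
\begin{proof}
By the Dyson series, $\K(e^{T\mathcal G})$ is spanned by the products $e^{s_0G}V_{j_1}e^{s_1G}\cdots V_{j_n}e^{s_nG}$ with $n\geq0$, $s_i\geq0$ and $\sum_is_i=T$. This span is invariant under right multiplication by each $V_j$, and hence by $h$. Rescale $h$ so that $e^{ih}$ is not a scalar. The map $e^{T\mathcal G}$ is invertible, so $e^{T\mathcal G}\circ\Ad_{e^{ih}}\neq e^{T\mathcal G}$. Theorem~\ref{thm:criterion} applies.
\end{proof}

\appendix
\section{Example}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Since $0\lecp\frac12(\id+\Ad_{\mathsf Z})\lecp2\cR$, we have $(1-\epsilon)\cR\lecp\Psi_\epsilon\lecp(1+\epsilon)\cR$. The upper bound on the gap follows from Theorem~\ref{thm:upper}.

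\smallskip\noindent\emph{The single-letter divergence.}
The output divergence of a pure input depends only on its marginal $\rho$ on $\Hil$, and it is concave in $\rho$. To see this, purify a mixture using orthogonal labels in the reference, measure the labels, and use data processing. Both channels commute with $\Ad_{\mathsf Y}$ and with complex conjugation. Averaging $\rho$ over these symmetries gives $1/2$, so $\ket\psi=(\ket{00}+\ket{11})/\sqrt2$ is optimal.

With $a=\operatorname{artanh}\epsilon$, the outputs are
\[
\nu=\tfrac14(1+\mathsf H\otimes\mathsf H),\qquad\sigma=\tfrac14(1+\epsilon\,\mathsf Z\otimes\mathsf Z)=\tfrac14\sqrt{1-\epsilon^2}\;e^{a\,\mathsf Z\otimes\mathsf Z}.
\]
The formula for $D^{\cb}$ follows from $S(\nu)=\log2$ and $\Tr[\nu\,\mathsf Z\otimes\mathsf Z]=1/2$.

\smallskip\noindent\emph{The gap.}
Use \eqref{eq:Gamma} with $\cN=\cP$, $\cQ=\Psi_\epsilon$ and $h=\mathsf Y$, but now with the pure state $\nu_F=\ket+\bra+$. As $\cP$ has two Kraus operators, $S(\nu_x)\leq\log2$, with equality at $x=0$. By \eqref{eq:chain}, the function
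\[
\Gamma_*(x):=-\log2-\Tr[\nu_x\log\sigma_x]-D(\nu_F\|\sigma_F)
\]
satisfies $\Gamma_*(x)\leq D^{\reg}(\cP\|\Psi_\epsilon)$ and $\Gamma_*(0)=D^{\cb}(\cP\|\Psi_\epsilon)$.

The state $\sigma_0$ has full rank. Differentiating as in Lemma~\ref{lem:qubit}, now with $m=1/2$, gives
\[
\Gamma_*'(0)=\Re\Big[\xi\Big(\ell_*-\int\beta_0\,q^{\bar z}g\,dt\Big)\Big],\qquad\ell_*=-\Tr[\cP(h\psi)\log\sigma],
\]
where $g$ is given by \eqref{eq:lg} with $\gamma=\nu$. We have $h\ket\psi=-\mathsf Y_R\ket\psi$, and $\mathsf Y_R$ anticommutes with $\mathsf Z\otimes\mathsf Z$. Therefore
\begin{align*}
\ell_*&=\Tr[\mathsf Y_R\,\nu\log\sigma]=\tfrac a4\Tr[\mathsf{YHZ}]\Tr[\mathsf{HZ}]=-\tfrac i2a,\\
g(t)&=-\Tr\big[\mathsf Y_R\,e^{2a\bar z\,\mathsf Z\otimes\mathsf Z}\,\nu\big]=-\tfrac i2\sinh(2a\bar z).
\end{align*}
Thus $|g(t)|\leq\frac12(\sinh a+a|t|)$, and $\int\beta_0|g|\,dt$ is at most an absolute constant times $a$. For a sufficiently small absolute constant $q$ and a suitable $\xi$, we get $\Gamma_*'(0)\geq a/4\geq\epsilon/4$.

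With this $q$ fixed, $\Gamma_*$ is jointly smooth in $(x,\epsilon,\xi)$ near the compact set given by $x=0$, $0\leq\epsilon\leq1/2$, $|\xi|=1$. So $\Gamma_*''$ is uniformly bounded near this set. Taking $x$ to be a small constant multiple of $\epsilon$ proves the lower bound.
\end{proof}

\section{Auxiliary lemmas}

We use the standard Fourier transform
\begin{equation}\label{eq:fourier}
\int\beta_\theta(t)\,e^{iut/2}\,dt=\frac{\sinh(\theta u/2)}{\theta\sinh(u/2)},
\end{equation}
read as a limit when $\theta=0$; see \cite{JRSWW,SBT}. Comparing matrix entries in an eigenbasis of $A>0$ gives
\begin{equation}\label{eq:dlog}
\dlog_A(B)=\int_0^\infty(A+x)^{-1}B(A+x)^{-1}dx=\int\beta_0(t)\,A^{-\bar z}BA^{-z}\,dt .
\end{equation}

\begin{lemma}\label{lem:log}
Let $A>0$ and $\pm B\leq\epsilon A$. Then $\|\dlog_A(B)\|_\infty\leq\epsilon$ and $\|\mathrm d^2\!\log_A(B,B)\|_\infty\leq2\epsilon^2$. If $\epsilon<1$, then
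\[
-\frac{\epsilon^2}{1-\epsilon}\leq\log(A+B)-\log A-\dlog_A(B)\leq0 .
\]
\end{lemma}
\begin{proof}
The map $\dlog_A$ is positive and sends $A$ to $1$, which gives the first bound. Put $J_x=(A+x)^{-1}$. The resolvent expansion shows that the second derivative and the remainder are, respectively,
\[
-2\int_0^\infty J_xBJ_xBJ_x\,dx\qquad\text{and}\qquad-\int_0^\infty J_xB(A+B+x)^{-1}BJ_x\,dx .
\]
Now use $J_x\leq A^{-1}$, $(A+B+x)^{-1}\leq(1-\epsilon)^{-1}A^{-1}$, $BA^{-1}B\leq\epsilon^2A$ and $\int_0^\infty J_xAJ_x\,dx=1$.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $\Theta$ be entire and bounded on $0\leq\Re\zeta\leq1/2$. Suppose that $\Theta(0)=1$ and that $|\Theta|\leq1$ on the imaginary axis. Then
\[
\int\beta_0(t)\,\big(2-2\Re\Theta(z)\big)\,dt\leq-\Re\Theta'(0).
\]
\end{lemma}
\begin{proof}
The function $v=1-\Re\Theta$ is bounded and harmonic on the strip, and nonnegative on the imaginary axis. Seen from the point $\vartheta/2$, with $0<\vartheta<1$, the harmonic measure on the right edge is $\vartheta\beta_\vartheta(t)\,dt$. Hence $v(\vartheta/2)\geq\vartheta\int\beta_\vartheta(t)v(z)\,dt$. Divide by $\vartheta/2$ and let $\vartheta\to0$.
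\end{proof}

\begin{lemma}\label{lem:derivative}
For positive definite states $\nu,\sigma$, put $Y=\sigma^{-\theta/2}\nu\sigma^{-\theta/2}$ and $\gamma=Y^\alpha/\Tr Y^\alpha$. Put $L=\log\nu-\log\sigma$ if $\alpha=1$, and $L=\theta^{-1}\nu^{-1}\sigma^{\theta/2}\gamma\sigma^{-\theta/2}$ if $\alpha>1$. Along a smooth curve of such pairs,
\[
\frac d{dx}\sD_\alpha(\nu\|\sigma)=\Tr[\dot\nu L]-\int\beta_\theta(t)\Tr\big[\dot\sigma\,\sigma^{-z}\gamma\,\sigma^{-\bar z}\big]\,dt .
\]
\end{lemma}
\begin{proof}
For $\alpha=1$, use \eqref{eq:dlog} and $\Tr\dot\nu=0$. Let $\alpha>1$. The derivative in $\nu$ is
\[
\theta^{-1}\Tr\big[\dot\nu\,\sigma^{-\theta/2}Y^{\alpha-1}\sigma^{-\theta/2}\big]/\Tr Y^\alpha=\Tr[\dot\nu L].
\]
Since $\Tr Y^\alpha=\Tr(\nu^{1/2}\sigma^{-\theta}\nu^{1/2})^\alpha$, the derivative in $\sigma$ is $\theta^{-1}\Tr[\sigma^{\theta/2}\gamma\sigma^{\theta/2}\frac d{dx}\sigma^{-\theta}]$. For eigenvalues $\lambda,\lambda'$ of $\sigma$ and $u=\log(\lambda/\lambda')$,
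\[
\frac{(\lambda\lambda')^{\theta/2}}\theta\cdot\frac{\lambda^{-\theta}-\lambda'^{-\theta}}{\lambda-\lambda'}=-\frac1{\sqrt{\lambda\lambda'}}\cdot\frac{\sinh(\theta u/2)}{\theta\sinh(u/2)} .
\]
The claim follows from \eqref{eq:fourier}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SB} S.~Singh and B.~Bergh. Discriminating idempotent quantum channels. arXiv:2603.28582.
\bibitem{WW} X.~Wang and M.~M. Wilde. Resource theory of asymmetric distinguishability for quantum channels. \emph{Phys. Rev. Research} 1, 033169 (2019).
\bibitem{FFRS} K.~Fang, O.~Fawzi, R.~Renner and D.~Sutter. A chain rule for the quantum relative entropy. \emph{Phys. Rev. Lett.} 124, 100501 (2020). Numbering as in arXiv:1909.05826.
\bibitem{GJL} M.~Gao, Z.~Ji and C.~Liu. Quantum channel Stein's lemma with an exponential strong converse. arXiv:2609.27196.
\bibitem{SS} L.~Schmitt and D.~Sutter. The regularized channel R\'enyi divergence is continuous. arXiv:2609.29885.
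\bibitem{WY} J.~Wang and Y.~Yang. Continuity of regularized channel R\'enyi divergences. arXiv:2609.28635.
\bibitem{WBHK} M.~M. Wilde, M.~Berta, C.~Hirche and E.~Kaur. Amortized channel divergence for asymptotic quantum channel discrimination. \emph{Lett. Math. Phys.} 110 (2020).
\bibitem{CMW} T.~Cooney, M.~Mosonyi and M.~M. Wilde. Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication. \emph{Commun. Math. Phys.} 344 (2016).
\bibitem{XF} Y.~Xu and K.~Fang. Finite attainment and efficient computation of regularized quantum channel relative entropy. arXiv:2611.02425.
\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54, 122203 (2013).
\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19 (2018).
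\bibitem{SBT} D.~Sutter, M.~Berta and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352 (2017).
\bibitem{FHSW} T.~Faulkner, S.~Hollands, B.~Swingle and Y.~Wang. Approximate recovery and relative entropy I: general von Neumann subalgebras. \emph{Commun. Math. Phys.} 389 (2022).
\bibitem{FF} H.~Fawzi and O.~Fawzi. Defining quantum divergences via convex optimization. \emph{Quantum} 5, 387 (2021).
\bibitem{Huelga} S.~F. Huelga, C.~Macchiavello, T.~Pellizzari, A.~K. Ekert, M.~B. Plenio and J.~I. Cirac. Improvement of frequency standards with quantum entanglement. \emph{Phys. Rev. Lett.} 79, 3865 (1997).
\bibitem{ZJ} S.~Zhou and L.~Jiang. Asymptotic theory of quantum channel estimation. \emph{PRX Quantum} 2, 010343 (2021).
\bibitem{BCG} I.~Bardet, \'A.~Capel, L.~Gao, A.~Lucia, D.~P\'erez-Garc\'ia and C.~Rouz\'e. Entropy decay for Davies semigroups of a one dimensional quantum lattice. \emph{Commun. Math. Phys.} 405 (2024).
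\end{thebibliography}

\end{document}
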